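\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\sig}{\mathcal{L}}
\newcommand{\res}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\lif}{\leftarrow}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\comp}[1]{\widetilde{#1}}
\newcommand{\provein}[1]{\vdash_{\mathrm{#1}}}
\newcommand{\cprovein}[1]{\Vdash_{\mathrm{#1}}}
\newcommand{\up}{\operatorname{up}}
\newcommand{\down}{\operatorname{down}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}

\title{Counting Double Negations in the Intuitionistic\\
Characterization of Answer Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

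\begin{document}
\maketitle

\begin{abstract}
Osorio, Navarro and Arrazola characterized the answer sets of programs with
nested expressions by intuitionistic provability from negated and doubly negated
atoms. Without the double negations one obtains only the answer sets that are
minimal models. We ask how far their number can be reduced. Let $f(n,k)$ be the
largest number of answer sets of a propositional program on $n$ atoms that can
each be proved with at most $k$ doubly negated atoms. We determine $f(n,k)$
asymptotically for all $k=o(n)$. It stays asymptotic to Sperner's bound while
$k=o(\sqrt n)$, follows an explicit curve when $k$ has order $\sqrt n$, and is
asymptotic to $(2/e)(k/n)2^n$ when $\sqrt n\ll k\ll n$.

Hence a program with $\delta2^n$ answer sets, where $n^{-1/2}\ll\delta\ll1$, has
one that needs $(e/2-o(1))\delta n$ double negations. The constant is optimal
among programs of unrestricted size. For linear $k$ we find the order of
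$f(n,k)$, and an algebraic construction shows that the constant changes. We also
determine, up to an additive constant, how many auxiliary atoms make $k$ double
negations sufficient for a fixed fraction, less than one, of the answer sets of
the unconstrained choice program.
\end{abstract}

\section{Introduction}

Answer Set Programming (ASP) has a non-monotonic semantics that can be described
by provability in a monotonic logic. \citet{Pea99} showed that the answer sets of
a disjunctive program correspond to the consistent and complete intuitionistic
theories obtained from it by assuming negated atoms. This fails when negation
occurs in the heads of clauses. \citet{ONA04} repaired it with a second kind of
assumption: to establish an answer set $M$ one may also assume $\lnot\lnot a$ for
every $a\in M$. They further showed that Pearce's original condition selects the
answer sets that are minimal models, which they called min-answer sets.

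These two theorems use all the double negations and none of them. It is natural
to hope for something in between, where each answer set is proved from a few well
chosen ones. Our main result says exactly how much can be saved, in terms of the
number of answer sets. One of its consequences reads as follows:
\begin{quote}\it
If a program on $n$ atoms has $\delta2^n$ answer sets, where $\delta\to0$ and
$\delta\sqrt n\to\infty$, then one of them cannot be proved with fewer than
$(e/2-o(1))\delta n$ doubly negated atoms. There are programs with that many
answer sets for which $(e/2+o(1))\delta n$ always suffice.
\end{quote}

To see where a saving can come from, take the clauses $a\lor\lnot a$ and
$b\lor\lnot b$. The answer set $\set{a,b}$ needs both $\lnot\lnot a$ and
$\lnot\lnot b$. If we add the constraint $\bot\lif b\land\lnot a$, one of the four
answer sets is lost, but $\lnot\lnot b$ now yields $\lnot\lnot a$. Each of the
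three remaining answer sets needs at most one double negation.

In general, let $f(n,k)$ be the largest number of answer sets of one program on
$n$ atoms that need at most $k$ double negations each. Minimal models form an
antichain, so $f(n,0)$ is the middle binomial coefficient $S_n$ \citep{Spe28}. A
theorem of \citet{Kle76} on union-free families gives $f(n,1)\sim S_n$. We have
found no earlier estimate for larger $k$. Adding up Sperner's bound over the
possible sets of assumptions is of no use, since for large $n$ the sum exceeds
$2^n$ already when $k=1$. We prove that
\[
 f(n,k)\sim\Phi(k/\sqrt n)\,S_n\qquad\text{whenever }k=o(n),
\]
for an explicit function $\Phi$ with $\Phi(0)=1$. So $o(\sqrt n)$ double negations
leave the maximum asymptotically unchanged, even though every answer set chooses
its own. When $k\to\infty$ we also obtain the asymptotic value of the excess
$f(n,k)-S_n$.

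The condition $k=o(n)$ is necessary. For linear $k$ we give a construction over
finite fields that exceeds the formula, and that is optimal to first order as
$k/n$ approaches $1/2$ from below. \citet{ONA04} also have a second way to avoid
double negations, namely to add reserved atoms. We show how the two resources
trade against each other when a fixed fraction of the answer sets is exempt from
the limit.

All programs in this paper are finite and propositional. Our lower bounds on the
number of double negations hold whatever the syntax or size of the program. The
programs that attain them use only choices and constraints, but they may have
exponential size.

Section~\ref{sec-back} recalls the results that we build on.
Section~\ref{sec-cost} turns the question into one about families of sets.
Section~\ref{sec-main} states the main theorem and the steps of its proof, and
Section~\ref{sec-linear} treats linear $k$. Section~\ref{sec-appl} gives
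applications, and Section~\ref{sec-concl} discusses related work and what remains
open. The proofs are collected in Appendix~\ref{sec-proofs}.

\section{Background}\label{sec-back}

We follow the terminology of \citet{ONA04}. The numbers of their theorems refer
to the arXiv version.

\subsection{Logic Programs}

Formulas are built from atoms with $\land$, $\lor$, $\lif$ and $\bot$, and
$\lnot F$ stands for $\bot\lif F$. A \emph{program} is any finite set of formulas.
It is \emph{augmented} if its members are clauses $H\lif B$ in which $H$ and $B$
use only $\land,\lor,\lnot,\top,\bot$. It is \emph{free} if, in addition, every
head $H$ is a disjunction of literals and every body $B$ is a conjunction of
literals. The empty head $\bot$ gives a \emph{constraint}. A free program is
\emph{disjunctive} if every head is a nonempty disjunction of atoms. We call
$a\lor\lnot a$ the \emph{choice} on $a$.

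Unless we say otherwise, programs have a fixed signature $\sig$ of $n\ge1$ atoms.
An atom that does not occur can be supplied by the clause $a\lif a$. A
\emph{model} is a classical model, identified with its set of true atoms.

\subsection{Answer Sets and Intuitionistic Logic}

Intuitionistic and classical logic are denoted by $\mathrm I$ and $\mathrm C$. The
notation $T\cprovein{X}M$ means that $T$ is consistent in the logic $\mathrm X$
and proves every member of $M$. For $M\subseteq\sig$ we put
$\comp M=\sig\setminus M$ and $\lnot M=\set{\lnot a\mid a\in M}$.

\begin{theorem}[{\citealp[Theorems 4.2 and 5.2]{ONA04}}]\label{thm-ona}
Let $P$ be an augmented program and $M\subseteq\sig$. Then $M$ is an answer set of
$P$, in the sense of \citet{LTT99}, if and only if
\begin{equation}\label{eq-as}
 P\cup\lnot\comp M\cup\lnot\lnot M\cprovein{I}M.
\end{equation}
It is both an answer set and a minimal model of $P$ if and only if
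$P\cup\lnot\comp M\cprovein{I}M$.
\end{theorem}

As in that paper, condition~\eqref{eq-as} is the definition of an answer set for
programs that are not augmented. We also use two standard facts: the answer sets
of a disjunctive program are minimal models, and the converse holds if the
program has no negation.

\subsection{Notation}

We write
\[
 S_n=\binom n{\lfloor n/2\rfloor},\qquad u_\ell=2\ell-n,\qquad u(X)=2|X|-n,
 \qquad t^+=\max(t,0).
\]
Recall that $S_n\le2^n/\sqrt n$ and $S_n\sim2^n\sqrt{2/(\pi n)}$. Asymptotic
notation refers to $n\to\infty$, and $x\sim y$ means $x/y\to1$. The sets
$X\cup\set a$ and $X\setminus\set a$ are written $X+a$ and $X-a$.

\section{Answer Sets with Few Assumptions}\label{sec-cost}

We keep the negated atoms in~\eqref{eq-as} and count only the doubly negated
ones.

\begin{definition}
A set $M\subseteq\sig$ is a \emph{$k$-answer set} of $P$ if
\[
 P\cup\lnot\comp M\cup\lnot\lnot D\cprovein{I}M
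\]
for some $D\subseteq M$ with $|D|\le k$. The \emph{cost} of an answer set is the
least such $k$.
\end{definition}

The $0$-answer sets are the min-answer sets, and the $n$-answer sets are all the
answer sets. If a consistent and complete extension of $P$ by negated literals
proves exactly the atoms of $M$, then all its added formulas belong to
$\lnot\comp M\cup\lnot\lnot M$. So the cost of $M$ is also the least number of
double negations in such an extension.

\begin{example}\label{ex-choice}
Every $M\subseteq\sig$ is an answer set of the \emph{choice program}
$\set{a\lor\lnot a\mid a\in\sig}$, and its cost is $|M|$. Nothing can be saved
here.
\end{example}

The argument that \citet{ONA04} give for min-answer sets extends to any set $D$.

\begin{lemma}\label{lem-char}
Let $P$ be a program and $D\subseteq M\subseteq\sig$. Then
$P\cup\lnot\comp M\cup\lnot\lnot D\cprovein{I}M$ if and only if $M$ is an answer
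set of $P$ and $P$ has no model $N$ with $D\subseteq N\subsetneq M$.
\end{lemma}

\begin{definition}
A family $\F$ of subsets of $\sig$ is \emph{$k$-isolated} if every $M\in\F$ has a
subset $D(M)$, of size at most $k$, such that no $N\in\F$ satisfies
$D(M)\subseteq N\subsetneq M$.
\end{definition}

\begin{proposition}\label{prop-family}
The $k$-answer sets of any program form a $k$-isolated family. Conversely, every
$k$-isolated family is the family of all answer sets of a free program in which
each answer set has cost at most $k$.
\end{proposition}

Thus $f(n,k)$ is the largest size of a $k$-isolated family, and it is
nondecreasing in $k$. The $0$-isolated families are the antichains. In a
$1$-isolated family no member is the union of two others, which is why Kleitman's
theorem applies.

\section{The Number of $k$-Answer Sets}\label{sec-main}

To state the main result, let
\[
 \psi(t)=\begin{cases}e^{t-1}-t^+&\text{if }t\le1,\\0&\text{if }t\ge1,\end{cases}
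 \qquad
 \Phi(c)=1+c^2\int_{-\infty}^{\infty}\psi(t)\,e^{-c^2t^2/2}\,dt .
\]

\begin{theorem}\label{thm-main}
If $k=o(n)$, then $f(n,k)\sim\Phi(k/\sqrt n)\,S_n$. If moreover $k\to\infty$, then
\[
 f(n,k)-S_n\sim\bigl(\Phi(k/\sqrt n)-1\bigr)S_n .
\]
In particular,
\begin{align}
 f(n,k)-S_n&\sim\frac{k^2}{2n}\,S_n
   &&\text{if $k\to\infty$ and $k=o(\sqrt n)$,}\label{eq-small}\\
 f(n,k)&\sim\frac2e\cdot\frac kn\,2^n
   &&\text{if $k/\sqrt n\to\infty$ and $k=o(n)$.}\label{eq-large}
\end{align}
\end{theorem}

Inverting these estimates gives lower bounds on cost that cannot be improved.

\begin{corollary}\label{cor-cost}
For $0<N\le2^n$, let $k^*(n,N)$ be the largest $k$ such that every program on $n$
atoms with at least $N$ answer sets has one of cost at least $k$.
\begin{enumerate}
\item[(i)] If $\eta\to0$ and $\eta n\to\infty$, then
 $k^*(n,(1+\eta)S_n)\sim\sqrt{2\eta n}$.
\item[(ii)] If $\delta\to0$ and $\delta\sqrt n\to\infty$, then
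 $k^*(n,\delta2^n)\sim e\delta n/2$.
\end{enumerate}
The same holds if only free programs are considered.
\end{corollary}

We now describe the proof, beginning with the upper bound on $f(n,k)$. Fix a
$k$-isolated family $\F$ and its sets $D(M)$. Call $X$ \emph{blocked} if
$D(M)\subseteq X\subsetneq M$ for some $M\in\F$. Let $\B$ be the family of blocked
sets and $\U$ the family of all other subsets of $\sig$, so that
$\F\subseteq\U$.

Deleting from $M\in\F$ any atom outside $D(M)$ leads into $\B$. On the other hand,
at most $k$ deletions lead out of $\B$ from any one blocked set. Comparing the two
kinds of step gives the correct order of $f(n,k)$, but it misses the factor $1/e$
in~\eqref{eq-large} and is far too weak for~\eqref{eq-small}. The improvement comes
from showing that a set in $\U$ with many blocked sets just above it accounts for
an exponentially large weight of sets further up. We assume $k\ge1$ for the rest
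of this section.

\begin{definition}
A set $G\in\U$ is a \emph{root} of $X$, written $G\sqsubseteq X$, if
$G\subseteq X$ and every $Y$ with $G\subsetneq Y\subseteq X$ is blocked. The
\emph{weight} of $G$ is
\[
 W(G)=\sum_{X:\;G\sqsubseteq X}k^{-|X\setminus G|}.
\]
\end{definition}

Since $G\sqsubseteq G$, we have $W(G)\ge1$. No set contributes more than one unit
to all the weights together.

\begin{lemma}\label{lem-pack}
Every $X\subseteq\sig$ satisfies
$\sum_{G:\;G\sqsubseteq X}k^{-|X\setminus G|}\le1$.
\end{lemma}

If $\B$ were closed under supersets, a set $G\in\U$ with $s$ blocked upper
neighbours would have weight at least $(1+1/k)^s$. The difficulty is that $\B$ has
no such property.

\begin{example}
Let $k=1$ and $\F=\set{\emptyset,\set{a,c},\set{b,c}}$, with
$D(\set{a,c})=\set a$ and $D(\set{b,c})=\set b$. The blocked sets are $\set a$ and
$\set b$. The empty set has two blocked upper neighbours, but its weight is $3$
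rather than $4$, because $\set{a,b}$ is not blocked. In return, $\set{a,b}$
supplies two deletions that lead into $\B$ and do not start in $\F$.
\end{example}

The central step is to prove that such extra deletions always pay for the missing
weight. The outcome is the following inequality.

\begin{lemma}\label{lem-key}
With the notation above,
\[
 \sum_{M\in\F}|M\setminus D(M)|\le\sum_{G\in\U}\bigl(u(G)+(k+1)\ln W(G)\bigr).
\]
\end{lemma}

Maximizing the right-hand side subject to Lemma~\ref{lem-pack} produces the
function $\psi$.

\begin{proposition}\label{prop-upper}
Let $k\ge1$, $K=k+1$ and $\tau\ge0$. Then
\[
 (n-2k-\tau K)\,f(n,k)\le(n+1)S_n
 +2K\sum_{\ell=0}^n\binom n\ell\psi\Bigl(\frac{u_\ell}K\Bigr)
 +2Ke^{-\tau}\min(KS_n,2^n).
\]
\end{proposition}

For the matching construction we give each set of $k$ atoms a random integer
label. We keep the sets $M$ whose size equals the largest label found inside
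them. A subset carrying that label then certifies the size of $M$, so no smaller
member of the family contains it. A suitable distribution of labels yields the
same function $\psi$.

\begin{proposition}\label{prop-lower}
If $1\le k\le n/2$, then
\[
 f(n,k)\ge S_n+\sum_{\ell=k}^n\frac k{\ell+1}\binom n\ell
 \psi\Bigl(\frac{u_\ell}k\Bigr)
 -\frac2n\sum_{\ell:\;0\le u_\ell<k}\binom n\ell .
\]
\end{proposition}

Theorem~\ref{thm-main} follows by estimating the sums in these two propositions.

\section{Linearly Many Assumptions}\label{sec-linear}

If~\eqref{eq-large} remained true for $k=\alpha n$, the largest possible density of
$k$-answer sets would be $2\alpha/e$. It can be larger. The reason is that random
labels can be replaced by linear dependencies, which certify the size of a set
with less waste.

\begin{theorem}\label{thm-linear}
\begin{enumerate}
\item[(i)] For all $0\le k\le n$ we have $f(n,k)\le(2k/n)2^n+3S_n$.
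\item[(ii)] Fix a prime power $q$ and a real number $\alpha>(1-1/q)/2$. Then
\[
 f(n,\lfloor\alpha n\rfloor)\ge(\gamma_q-o(1))\,2^n,
 \qquad\text{where }\gamma_q=\prod_{i\ge1}(1-q^{-i}).
\]
\end{enumerate}
\end{theorem}

\begin{example}
Take $q=2$ and $\alpha=0.26$. Here $\gamma_2>0.28$, whereas $2\alpha/e<0.20$. So the
hypothesis $k=o(n)$ cannot be removed from Theorem~\ref{thm-main}.
\end{example}

For large $q$ the two parts of Theorem~\ref{thm-linear} nearly meet. We also
obtain the order of $f(n,k)$ throughout its range.

\begin{corollary}\label{cor-linear}
\begin{enumerate}
\item[(i)] Uniformly for $0\le k\le n$, we have
 $f(n,k)=\Theta\bigl((k+\sqrt n)\,2^n/n\bigr)$.
\item[(ii)] For fixed $0<\theta<1$, consider the lower and upper limits of
 $2^{-n}f(n,\lfloor(1-\theta)n/2\rfloor)$ as $n\to\infty$. Both are
 $1-\theta+o(\theta)$ as $\theta\to0$.
\end{enumerate}
\end{corollary}

\section{Applications and Consequences}\label{sec-appl}

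\subsection{Reserved Atoms}

Every augmented program has a disjunctive conservative extension, and all answer
sets of that extension have cost zero
\citep[Theorem 3.6 and Corollary 5.4]{ONA04}. So new atoms can take over the work
of double negations. We measure the rate of exchange.

Let $\res$ be a set of $r$ reserved atoms, disjoint from $\sig$. A program $P'$ on
$\sig\cup\res$ is a \emph{strong conservative extension} of $P$ if, for every
program $Q$ without reserved atoms, deleting the reserved atoms is a bijection
from the answer sets of $P'\cup Q$ to those of $P\cup Q$. We say that $P'$
\emph{$k$-represents} $M\subseteq\sig$ if $M=M'\cap\sig$ for some $k$-answer set
$M'$ of $P'$.

\begin{theorem}\label{thm-reserved}
Fix $0<\eta<1$, and let $0\le k\le n$.
\begin{enumerate}
\item[(i)] A program with $r$ reserved atoms $k$-represents at most $2^rf(n,k)$
 subsets of $\sig$.
\item[(ii)] Let $k\ge1$ and $2^r\ge2+(2/\eta)\ln(2/\eta)\,n/k$. Every program $P$
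 on $\sig$ has a strong conservative extension with $r$ reserved atoms that
 $k$-represents at least a fraction $1-\eta$ of the answer sets of $P$. It is
 obtained by adding free clauses, possibly exponentially many.
\item[(iii)] For the choice program, the least $r$ for which such an extension
 exists is
\[
 \log_2\frac n{k+\sqrt n}+O(1),
\]
 where the implied constant depends only on $\eta$.
\end{enumerate}
\end{theorem}

In the setting of part~(iii), the first $\sqrt n$ double negations save only a
bounded number of reserved atoms. After that, up to a bounded total error, each
doubling of $k$ saves one.

\subsection{Disjunctive Programs with Added Facts}

The same function answers a question that does not mention intuitionistic logic.
Suppose that a disjunctive program is run on all inputs of at most $k$ facts, as
in abduction with at most $k$ hypotheses.

\begin{proposition}\label{prop-facts}
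Among disjunctive programs $P$ on $\sig$, the largest number of sets that are
answer sets of $P\cup D$ for some $D\subseteq\sig$ with $|D|\le k$ is exactly
$f(n,k)$. The maximum is attained without negation.
\end{proposition}

So all inputs of $o(\sqrt n)$ facts together produce asymptotically no more answer
sets than a single disjunctive program on $n$ atoms can have.

\subsection{Other Logics}

A stronger logic does not reduce the number of assumptions below our bounds. Let
$\mathrm X$ be any logic between $\mathrm I$ and $\mathrm C$, the latter included.
If $P\cup\lnot\comp M\cup\lnot\lnot D\cprovein{X}M$, then the same holds in
$\mathrm C$, so $M$ is the only model of $P$ between $D$ and $M$. The sets
obtained with $|D|\le k$ therefore form a $k$-isolated family, and there are at
most $f(n,k)$ of them.

\section{Conclusions and Related Work}\label{sec-concl}

Later work on the characterization of \citet{ONA04} has varied the logic and the
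language. \citet{ONA05} treat arbitrary propositional theories and other
intermediate logics, and \citet{Cab26} treat temporal programs. We have kept the
language fixed and counted assumptions. Extremal bounds on the number of answer
sets were obtained by \citet{CT99} in terms of the number of clauses or the size
of a program, and by \citet{LT06} for clauses of bounded length. They concern
normal and disjunctive programs, whose answer sets all have cost zero. The link
between negation in heads, non-minimal answer sets and abduction is due to
\citet{IS98}.

The closest combinatorial results are those of \citet{Spe28} and \citet{Kle76};
see \citet{BW17} for later work on union-free families. When $k=1$ our family
$\U$ is closed under unions. In that case Lemma~\ref{lem-key} is a relative of the
average set size theorem of \citet{Rei03}, and the comparison of upward and
downward edges appears in \citet{Kar17}. Lemmas~\ref{lem-pack} and~\ref{lem-key}
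are also in the spirit of the sensitivity bounds for formulas of bounded width of
\citet{PPZ99} and \citet{ST13}, the latter including sharp bounds for monotone
formulas. Those results limit all the literals in a term. Our family $\B$ is
described by terms with at most $k$ positive literals and any number of negative
ones, and the proof of Lemma~\ref{lem-key} is designed to handle the latter.

Our constructions also have precedents. The random labels are a version, with
many levels, of the random monotone formulas of \citet{Tal96}, which
\citet{OW07} used to approximate majority. Linear dependence was used for covering
designs by \citet{GKP95} and for Tur\'an problems in the cube by \citet{EIL24}.
The reserved atoms in Theorem~\ref{thm-reserved} act as the check bits of a code
of \citet{Ber61}.

We have determined how many answer sets can be proved with $k$ double negations,
asymptotically for $k=o(n)$ and up to a constant factor for every $k$. Three
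questions remain. We do not know the asymptotic value of $f(n,\alpha n)$ for any
fixed $0<\alpha<1/2$. We do not know whether programs of polynomial size can
attain~\eqref{eq-large}. Finally, Theorem~\ref{thm-reserved} exempts a fraction
$\eta$ of the answer sets, and we do not know whether $\log_2(n/k)+O(1)$ reserved
atoms suffice when none is exempt.

\appendix
\section{Appendix: Proofs}\label{sec-proofs}

\subsection{Basic Results}

We use two classical results.

\begin{lemma}[\citealp{Gli29}]\label{lem-gli}
If $T\provein{C}F$, then $T\provein{I}\lnot\lnot F$. Consequently $T$ proves the
same negated formulas in both logics, and it is consistent in one if and only if
it is consistent in the other.
\end{lemma}

\begin{lemma}[\citealp{Har60}]\label{lem-harris}
Let $Y$ be a random subset of a finite set whose elements are chosen
independently. If each of the events $A_1,\dots,A_s$ is preserved when $Y$ is
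replaced by a subset, then
$\Pr(A_1\cap\dots\cap A_s)\ge\prod_i\Pr(A_i)$.
\end{lemma}

Since $\binom n\ell u_\ell=n\bigl(\binom{n-1}{\ell-1}-\binom{n-1}\ell\bigr)$,
telescoping and symmetry give
\begin{equation}\label{eq-plus}
 \sum_{X\subseteq\sig}u(X)^+=\sum_{X\subseteq\sig}(-u(X))^+=\lceil n/2\rceil S_n .
\end{equation}
The next lemma contains the analytic estimates that we need.

\begin{lemma}\label{lem-sum}
We have $\Phi(c)-1\sim c^2/2$ as $c\to0$, and $\Phi(c)\sim\sqrt{2\pi}\,c/e$ as
$c\to\infty$. Suppose that $n,k\to\infty$, and put $E=\Phi(k/\sqrt n)-1$ and
$m=\min(k,\sqrt n)$. Then $E=\Theta(km/n)$, and for $\kappa\in\set{k,k+1}$,
\begin{equation}\label{eq-sum}
 \frac{2\kappa}{nS_n}\sum_{\ell=0}^n\binom n\ell
 \psi\Bigl(\frac{u_\ell}\kappa\Bigr)\sim E .
\end{equation}
\end{lemma}

\begin{proof}
The function $\psi$ is continuous, and it satisfies $0\le\psi(t)\le e^{-|t|}$,
$\psi(0)=1/e$ and $\int\psi=1/2$. Hence $J(c)=\int\psi(t)e^{-c^2t^2/2}\,dt$ is
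continuous and positive on $[0,\infty)$, with $J(0)=1/2$. The substitution $x=ct$
shows that $cJ(c)\to\sqrt{2\pi}/e$ as $c\to\infty$. As $\Phi(c)-1=c^2J(c)$, this
proves the claims about $\Phi$. With $c=k/\sqrt n$ it also gives
$E=\Theta(\min(c^2,c))=\Theta(km/n)$.

To prove~\eqref{eq-sum} we may pass to a subsequence on which $c$ tends to some
$c_0\in[0,\infty]$. Put $w_\ell=\binom n\ell/S_n\le1$.

Suppose that $c_0$ is finite. By the local de Moivre--Laplace theorem,
$w_\ell-e^{-u_\ell^2/(2n)}\to0$ uniformly in $\ell$. The points $u_\ell/\kappa$ have
spacing $2/\kappa\to0$ and range from $-n/\kappa$ to $n/\kappa\to\infty$. Thus
$(2/\kappa)\sum_\ell w_\ell\psi(u_\ell/\kappa)$ is a Riemann sum that tends to
$J(c_0)$, its tails being controlled by $\psi(t)\le e^{-|t|}$. Multiplying by
$\kappa^2/n\sim c^2$ gives~\eqref{eq-sum}.

Suppose that $c_0=\infty$. For a uniformly random set $X$, the variable $u(X)$ has
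mean $0$ and variance $n$, so $u(X)/\kappa\to0$ in probability. Hence
$\sum_\ell w_\ell\psi(u_\ell/\kappa)\sim\psi(0)2^n/S_n\sim\sqrt{\pi n/2}/e$. The
left-hand side of~\eqref{eq-sum} is then asymptotic to $\sqrt{2\pi}\,c/e\sim E$.
\end{proof}

\subsection{Proofs about $k$-answer sets}

\begin{proof}[Proof of Lemma~\ref{lem-char}]
Let $T=P\cup\lnot\comp M\cup\lnot\lnot D$. Its models are the models $N$ of $P$ with
$D\subseteq N\subseteq M$.

Suppose that $T\cprovein{I}M$. Then every model of $T$ contains $M$. Also $T$
proves $\lnot\lnot M$, so it is intuitionistically equivalent to the theory
in~\eqref{eq-as}, and $M$ is an answer set.

Conversely, suppose that $M$ is an answer set and that $T$ has no model other than
$M$. Then $T\provein{C}M$, so $T\provein{I}\lnot\lnot M$ by Lemma~\ref{lem-gli}.
Again $T$ is equivalent to the theory in~\eqref{eq-as}, and therefore
$T\cprovein{I}M$.
\end{proof}

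\begin{proof}[Proof of Proposition~\ref{prop-family}]
By Lemma~\ref{lem-gli}, the theory in~\eqref{eq-as} is consistent exactly when $M$
is a model of $P$. So answer sets are models, and the first claim follows from
Lemma~\ref{lem-char}.

Given a $k$-isolated family $\F$, let $P$ consist of the choices on all atoms and,
for each $X\notin\F$, the constraint
\begin{equation}\label{eq-constraint}
 \bot\lif\bigwedge_{a\in X}a\land\bigwedge_{a\notin X}\lnot a .
\end{equation}
The models of $P$ are the members of $\F$. Each is an answer set, because
$a\lor\lnot a,\lnot\lnot a\provein{I}a$. By Lemma~\ref{lem-char}, each has cost at
most $k$.
\end{proof}

\subsection{Proofs about the upper bound}

For $X\in\B$, choose $M\in\F$ with $D(M)\subseteq X\subsetneq M$ and put
$D(X)=D(M)$. There is no clash of notation, since $\B$ and $\F$ are disjoint. By
the definition of a blocked set,
\begin{equation}\label{eq-miss}
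 \text{if $X\in\B\cup\F$, $G\in\U$ and $G\subsetneq X$, then }
 D(X)\not\subseteq G .
\end{equation}
For $G\in\U$, let $\up(G)$ be the number of $a\notin G$ with $G+a\in\B$, and let
$\down(G)$ be the number of $a\in G$ with $G-a\in\B$. The sums over $\U$ of
$|G|-\down(G)$ and of $n-|G|-\up(G)$ both count the pairs of members of $\U$ that
differ in one atom. Hence
\begin{equation}\label{eq-flow}
 \sum_{G\in\U}\bigl(\down(G)-\up(G)\bigr)=\sum_{G\in\U}u(G).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem-pack}]
We use induction on $|X|$. If $X\in\U$, its only root is $X$ and the sum is $1$.
If $X\in\B$, then by~\eqref{eq-miss} every root $G$ of $X$ omits some $a\in D(X)$,
and it is then a root of $X-a$. Therefore
\[
 \sum_{G\sqsubseteq X}k^{-|X\setminus G|}
 \le\frac1k\sum_{a\in D(X)}\ \sum_{G\sqsubseteq X-a}k^{-|(X-a)\setminus G|}
 \le\frac{|D(X)|}k\le1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-key}]
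Put $K=k+1$. A \emph{gap} is a pair $(G,G')$ of members of $\U$ such that
$G\subseteq G'$, $|G'\setminus G|\ge2$, and all sets strictly between $G$ and $G'$
are blocked. Its \emph{charge} is $k^{1-|G'\setminus G|}$. We estimate the total
charge twice.

\medskip\noindent\emph{Gaps with a given lower end.}
Fix $G\in\U$ and let $A=\set{a\notin G\mid G+a\in\B}$, so that $|A|=\up(G)$. Form
$Y\subseteq A$ by taking each element independently with probability $1/K$. A
given subset $Y_0$ of $A$ occurs with probability $(k/K)^{|A|}k^{-|Y_0|}$. If
$G\sqsubseteq X$, then $X\setminus G\subseteq A$. It follows that
\[
 W(G)=(1+1/k)^{\up(G)}\Pr(G\sqsubseteq G\cup Y).
\]
Suppose that $G$ is not a root of $G\cup Y$. Then there is a minimal nonempty
$H\subseteq Y$ with $G\cup H\in\U$. Since $H\subseteq A$, we have $|H|\ge2$, so
$(G,G\cup H)$ is a gap. Conversely, every gap $(G,G')$ has
$G'\setminus G\subseteq A$, and if $G'\setminus G\subseteq Y$ then $G$ is not a root
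of $G\cup Y$. Lemma~\ref{lem-harris} now gives
\[
 \Pr(G\sqsubseteq G\cup Y)\ge
 \prod_{G':\;(G,G')\text{ a gap}}\bigl(1-K^{-|G'\setminus G|}\bigr).
\]
We have $K\ln(1+1/k)\ge1$. For $h\ge2$ we also have
\[
 -K\ln(1-K^{-h})\le\frac K{K^h-1}\le k^{1-h},
\]
where the last step uses $K(K^{h-1}-k^{h-1})\ge1$. Taking logarithms, we conclude
that the gaps with lower end $G$ have total charge at least
\begin{equation}\label{eq-lowend}
 \up(G)-K\ln W(G).
\end{equation}

\medskip\noindent\emph{Gaps with a given upper end.}
Fix $G'\in\U$ and $a\in G'$. If $(G,G')$ is a gap and $a\notin G$, then $G'-a$ is
blocked and $G$ is one of its roots. The charge of this gap is
$k^{-|(G'-a)\setminus G|}$. By Lemma~\ref{lem-pack}, all such gaps together have
charge at most $1$, and there are none unless $G'-a\in\B$. Summing over $a\in G'$,
we see that the gaps with upper end $G'$ have total charge at most $\down(G')$.

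If $G'\in\F$, then by~\eqref{eq-miss} it suffices to sum over $a\in D(G')$. Every
$a\in G'\setminus D(G')$ is nevertheless counted in $\down(G')$. In this case the
total charge is therefore at most $\down(G')-|G'\setminus D(G')|$.

\medskip
Summing both estimates over $\U$ and using~\eqref{eq-lowend}, we obtain
\[
 \sum_{G\in\U}\bigl(\up(G)-K\ln W(G)\bigr)
 \le\sum_{G\in\U}\down(G)-\sum_{M\in\F}|M\setminus D(M)| .
\]
The lemma follows from~\eqref{eq-flow}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-upper}]
Let $\F$ be $k$-isolated, with $|\F|=f(n,k)$. Define
\[
 v(X)=\max\Bigl(u(X),\frac{u(X)-\tau K}2\Bigr),\qquad
 \Lambda(x)=x^++K\psi(x/K).
\]
Thus $\Lambda(x)=x$ for $x\ge K$, and $\Lambda(x)=Ke^{x/K-1}$ for $x\le K$. The
function $\Lambda$ is positive and nondecreasing, and $v$ is nondecreasing under
inclusion.

For $M\in\F$ we have $|M|=n/2+u(M)/2$, and hence
\[
 |M\setminus D(M)|+v(M)-u(M)\ge\frac n2-k+v(M)-\frac{u(M)}2\ge\frac{n-2k-\tau K}2 .
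\]
Since $v\ge u$ and $\F\subseteq\U$, Lemma~\ref{lem-key} gives
\begin{equation}\label{eq-v}
 \frac{n-2k-\tau K}2\,|\F|\le\sum_{G\in\U}\bigl(v(G)+K\ln W(G)\bigr).
\end{equation}

Next, $x+K\ln W\le\Lambda(x)W$ for all real $x$ and all $W\ge1$. For $x\ge K$ this
follows from $1+\ln W\le W$. For $x\le K$ it is the inequality $y\le e^{y-1}$ with
$y=x/K+\ln W$. By monotonicity and Lemma~\ref{lem-pack}, the right-hand side
of~\eqref{eq-v} is therefore at most
\[
 \sum_{G\in\U}\Lambda(v(G))W(G)
 \le\sum_{X\subseteq\sig}\Lambda(v(X))\sum_{G\sqsubseteq X}k^{-|X\setminus G|}
 \le\sum_{X\subseteq\sig}\Lambda(v(X)).
\]

If $u(X)\ge-\tau K$, then $v(X)=u(X)$. By~\eqref{eq-plus}, these sets contribute at
most
\[
 \sum_{X\subseteq\sig}\Lambda(u(X))
 =\lceil n/2\rceil S_n+K\sum_{\ell=0}^n\binom n\ell\psi(u_\ell/K).
\]
For the other sets $v(X)=(u(X)-\tau K)/2<-\tau K$, so they contribute at most
$Ke^{-\tau}2^n$. Among these sets $v(X)$ falls by one whenever $|X|$ does. Their
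contribution is thus also at most
\[
 S_nKe^{-\tau-1}\sum_{j\ge0}e^{-j/K}\le2K^2e^{-\tau-1}S_n\le K^2e^{-\tau}S_n .
\]
Substituting in~\eqref{eq-v} and multiplying by two completes the proof.
\end{proof}

\subsection{Proofs about the construction and the asymptotics}

\begin{proof}[Proof of Proposition~\ref{prop-lower}]
For $k\le j\le n$ put $z_j=\min(1,e^{u_j/k-1})$. Give each $k$-element set
$D\subseteq\sig$ an independent label $g(D)\in\set{k,\dots,n}$ with
\[
 \Pr(g(D)\le j)=z_j^{1/\binom jk}.
\]
The right-hand side is nondecreasing in $j$ and equals $1$ at $j=n$, so this
defines a distribution. For $|X|\ge k$, let $g(X)$ be the largest label of a
$k$-element subset of $X$. Let
\[
 \F=\set{M\subseteq\sig : |M|\ge k\text{ and }g(M)=|M|}.
\]
For $M\in\F$, let $D(M)$ be a $k$-element subset of $M$ with label $g(M)$. If
$D(M)\subseteq N\subsetneq M$, then $g(N)=|M|>|N|$, so $N\notin\F$. Thus $\F$ is
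always $k$-isolated.

A set of size $k$ belongs to $\F$ with probability $z_k$. A set of size $\ell>k$
does so with probability $z_\ell-z_{\ell-1}^{\ell/(\ell-k)}$, because
$\binom\ell k/\binom{\ell-1}k=\ell/(\ell-k)$. Collecting the terms that involve
$z_\ell$, and using $\binom n{\ell+1}=\binom n\ell\frac{n-\ell}{\ell+1}$, we find
\[
 \mathbb E|\F|=\sum_{\ell=k}^n\binom n\ell\frac{b_\ell}{\ell+1},\qquad
 b_\ell=z_\ell\Bigl(\ell+1-(n-\ell)\,z_\ell^{k/(\ell+1-k)}\Bigr).
\]
If $u_\ell\ge k$, then $z_\ell=1$ and $b_\ell=u_\ell+1$. If $u_\ell<k$, then the
inequality $e^{-x}\le1/(1+x)$ for $x\ge0$ gives
\[
 z_\ell^{k/(\ell+1-k)}=\exp\Bigl(-\frac{k-u_\ell}{\ell+1-k}\Bigr)
 \le\frac{\ell+1-k}{n-\ell+1},
\]
so that $b_\ell\ge kz_\ell=u_\ell^++k\psi(u_\ell/k)$.

Finally,
\[
 S_n=\sum_{\ell\ge n/2}\Bigl(\binom n\ell-\binom n{\ell+1}\Bigr)
 =\sum_{\ell\ge n/2}\binom n\ell\frac{u_\ell+1}{\ell+1}.
\]
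Since $k\le n/2$, we can subtract this from the expression for $\mathbb E|\F|$
term by term, which yields
\[
 \mathbb E|\F|-S_n\ge
 \sum_{\ell=k}^n\binom n\ell\frac{k\psi(u_\ell/k)}{\ell+1}
 -\sum_{\ell:\;0\le u_\ell<k}\binom n\ell\frac1{\ell+1}.
\]
In the last sum $\ell+1\ge n/2$. Some choice of labels makes $|\F|$ at least its
expectation, and the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Suppose first that $k\to\infty$ and $k=o(n)$. Let $E$ and $m$ be as in
Lemma~\ref{lem-sum}. Since $E=\Theta(km/n)$ and both $k$ and $m$ tend to infinity,
we have $k/n=o(E)$ and $m/n=o(E)$.

Fix $\tau$ and divide the inequality of Proposition~\ref{prop-upper} by $nS_n$.
Using~\eqref{eq-sum} and $\min(K,2^n/S_n)=O(m)$, we obtain
\[
 \Bigl(1-\frac{2k+\tau K}n\Bigr)\frac{f(n,k)}{S_n}
 \le1+\bigl(1+Ce^{-\tau}+o(1)\bigr)E
\]
for an absolute constant $C$. The quantity $(2k+\tau K)/n$ is both $o(1)$ and
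$o(E)$. Hence $f(n,k)/S_n-1\le(1+Ce^{-\tau}+o(1))E$. As $\tau$ is arbitrary,
$f(n,k)/S_n-1\le(1+o(1))E$.

For the reverse inequality, divide the bound of Proposition~\ref{prop-lower} by
$S_n$. The subtracted term becomes $O(m/n)=o(E)$. Every nonzero term of the first
sum has $u_\ell<k$, and so $k/(\ell+1)\ge2k/(n+k+2)\sim2k/n$. For $k\le n/4$ we have
$\sum_{\ell<k}\binom n\ell=o(S_n)$. Restoring the missing terms $\ell<k$, with the
coefficient $2k/n$, therefore changes the result by $o(k/n)=o(E)$.
Now~\eqref{eq-sum} gives $f(n,k)/S_n-1\ge(1-o(1))E$.

This proves the second assertion, and with it the first when $k\to\infty$. If $k$
is bounded, then $S_n\le f(n,k)\le f(n,\lfloor n^{1/4}\rfloor)\sim S_n$ for large
$n$, while $\Phi(k/\sqrt n)\to1$. The first assertion follows in general by passing
to subsequences. Formulas~\eqref{eq-small} and~\eqref{eq-large} follow from the
estimates for $\Phi$ in Lemma~\ref{lem-sum} and from
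$S_n\sim2^n\sqrt{2/(\pi n)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-cost}]
By Proposition~\ref{prop-family}, $k^*(n,N)$ is the least $k$ with $f(n,k)\ge N$,
both for arbitrary and for free programs. Fix $\beta>0$. In case~(i), take
$k=\lfloor\beta\sqrt{2\eta n}\rfloor$. Then~\eqref{eq-small} gives
$f(n,k)-S_n\sim\beta^2\eta S_n$. In case~(ii), take
$k=\lfloor\beta e\delta n/2\rfloor$. Then~\eqref{eq-large} gives
$f(n,k)\sim\beta\delta2^n$. In both cases, for large $n$, we have $k<k^*$ if
$\beta<1$ and $k\ge k^*$ if $\beta>1$.
\end{proof}

\subsection{Proofs about linearly many assumptions}

\begin{proof}[Proof of Theorem~\ref{thm-linear}]
(i) Let $\F$ be $k$-isolated. Statements~\eqref{eq-miss} and~\eqref{eq-flow} hold
for $k=0$ as well. By~\eqref{eq-miss}, a blocked set has at most $k$ lower
neighbours in $\U$, so $\sum_{G\in\U}\up(G)\le k|\B|\le k(2^n-|\F|)$. Also
$\down(M)\ge|M|-k$ for $M\in\F$. From~\eqref{eq-flow} and~\eqref{eq-plus} we get
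\[
 \sum_{M\in\F}|M|\le k2^n+\lceil n/2\rceil S_n .
\]
By~\eqref{eq-plus} again, the left-hand side is at least
$\frac12(n|\F|-\lceil n/2\rceil S_n)$. The claim follows.

\medskip
(ii) Choose independent uniformly random vectors $x_1,\dots,x_{n+1}$ in
$\mathbb F_q^{\sig}$. Call $M$ \emph{regular} if, with $s=|\comp M|$, the
restrictions of $x_1,\dots,x_s$ to $\comp M$ are linearly independent. This has
probability $\prod_{i=1}^s(1-q^{-i})\ge\gamma_q$.

If $M$ is regular, there are unique coefficients $\lambda_i$ such that
$y=x_{s+1}+\sum_{i\le s}\lambda_ix_i$ vanishes on $\comp M$. Let $D(M)\subseteq M$ be
the support of $y$. If $D(M)\subseteq N\subsetneq M$, then $y$ vanishes on
$\comp N$ and $|\comp N|\ge s+1$, so $N$ is not regular. The regular sets with
$|D(M)|\le\alpha n$ therefore form an $\lfloor\alpha n\rfloor$-isolated family.

Regularity and the coefficients $\lambda_i$ depend only on the coordinates in
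$\comp M$. Given these, the coordinates of $y$ in $M$ are independent and uniform.
So, conditionally on regularity, $|D(M)|$ is binomial with parameters $|M|$ and
$1-1/q$. Choose $\epsilon>0$ with $(1/2+\epsilon)(1-1/q)<\alpha$. All but $o(2^n)$
sets have $|M|\le(1/2+\epsilon)n$. By Chebyshev's inequality, each of them belongs
to the family with probability at least $\gamma_q-O(1/n)$. The expected size of
the family is thus at least $(\gamma_q-o(1))2^n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-linear}]
(i) The upper bound follows from Theorem~\ref{thm-linear}(i). For the lower bound
we may assume that $n$ is large. The inequality $f(n,k)\ge S_n$ covers
$k\le\sqrt n$. For $\sqrt n\le k\le n/4$ we use Proposition~\ref{prop-lower}. The
levels with $-\sqrt n\le u_\ell\le0$ contain $\Omega(2^n)$ sets and have
$\psi(u_\ell/k)\ge e^{-2}$, while the subtracted term is at most $2^{n+1}/n$. Hence
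$f(n,k)=\Omega(k2^n/n)$. Monotonicity covers $k>n/4$.

(ii) The upper limit is at most $1-\theta$ by Theorem~\ref{thm-linear}(i). For
small $\theta$, let $q$ be the largest prime less than $1/\theta$. By the prime
number theorem, $q\theta\to1$ as $\theta\to0$. By Theorem~\ref{thm-linear}(ii), the
lower limit is at least $\gamma_q\ge1-1/(q-1)=1-\theta+o(\theta)$.
\end{proof}

\subsection{Proofs about the applications}

\begin{proof}[Proof of Theorem~\ref{thm-reserved}]
(i) Consider the $k$-answer sets $M'$ with a fixed intersection $M'\cap\res$. Their
restrictions to $\sig$ form a $k$-isolated family, as the sets $D(M')\cap\sig$
show. There are $2^r$ possible intersections.

\medskip
(ii) Put $d=2^r-1$, and identify the subsets of $\res$ with $0,\dots,d$ by binary
notation. Inclusion of subsets implies $\le$ for the corresponding numbers. Let
$t$ be any function from the subsets of $\sig$ to the subsets of $\res$. Form $P_t$
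by adding to $P$ the choices on all reserved atoms, together with the
constraint~\eqref{eq-constraint}, over $\sig\cup\res$, for every set that is not of
the form $X\cup t(X)$.

We first check that $P_t$ is a strong conservative extension of $P$. Let $Q$ have
no reserved atoms, and enlarge the signature by its atoms if necessary. Consider a
candidate $M\cup Z$, where $Z\subseteq\res$ and $M$ has no reserved atoms. Let $T'$
be the theory in~\eqref{eq-as} for $P_t\cup Q$ and $M\cup Z$. Let $T$ be the one for
$P\cup Q$ and $M$, over the atoms that are not reserved. If $Z\ne t(M\cap\sig)$,
then $T'$ is inconsistent by Lemma~\ref{lem-gli}. Otherwise, by the same lemma,
the new constraints follow from the assumptions in $T'$, and so $T'$ is equivalent
to $T\cup Z\cup\lnot(\res\setminus Z)$. Substituting $\top$ for the atoms of $Z$ and
$\bot$ for the other reserved atoms shows that $T'\cprovein{I}M\cup Z$ if and only
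if $T\cprovein{I}M$. This gives the required bijection.

We now choose $t$. Put $\mu=\ln(2/\eta)$, and give each $k$-element set
$D\subseteq\sig$ an independent integer label $g(D)\ge k$ with
\[
 \Pr(g(D)\le j)=\exp\Bigl(-\mu\Big/\binom jk\Bigr)\qquad(j\ge k).
\]
Extend $g$ to larger sets by taking maxima, as before. Call $X$ \emph{good} if
$|X|\ge k$ and $0\le g(X)-|X|<d$. Let $t(X)=g(X)-|X|$ if $X$ is good, and $t(X)=d$
otherwise.

Let $M$ be an answer set of $P$. Every model of $P_t$ properly contained in
$M\cup t(M)$ has the form $N\cup t(N)$, with $N\subsetneq M$ and $t(N)\le t(M)$. If
$|M|<k$, no such model contains $D=M$. If $M$ is good, let $D\subseteq M$ be a
$k$-element set with label $g(M)$. Whenever $D\subseteq N\subsetneq M$ we have
$g(N)=g(M)$, and so $t(N)>t(M)$, whether or not $N$ is good. Again no such model
contains $D$. In both cases $P_t$ $k$-represents $M$, by Lemma~\ref{lem-char}.

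It remains to bound the probability that a set $M$ of size $\ell\ge k$ is not good.
We have $\Pr(g(M)<\ell)\le e^{-\mu}=\eta/2$. By Bernoulli's inequality and the
hypothesis on $r$,
\[
 \Pr(g(M)\ge\ell+d)\le\mu\,\frac{\binom\ell k}{\binom{\ell+d-1}k}
 \le\mu\Bigl(1+\frac{d-1}n\Bigr)^{-k}\le\frac{\mu n}{k(d-1)}\le\frac\eta2 .
\]
Each answer set is therefore $k$-represented with probability at least $1-\eta$,
and some choice of labels has the required property.

\medskip
(iii) By part~(i) and Theorem~\ref{thm-linear}(i), any such extension satisfies
$1-\eta\le3\cdot2^r(k+\sqrt n)/n$. This is the lower bound on $r$. For
$k\ge\sqrt n$ the upper bound follows from part~(ii).

For $k<\sqrt n$, take the least $r$ with $d=2^r-1\ge\sqrt{n/\eta}$, and put
$g_0=\lfloor(n+d)/2\rfloor$. Call $X$ good if $0\le g_0-|X|<d$. Let $t(X)=g_0-|X|$ if
$X$ is good, and $t(X)=d$ otherwise. If $M$ is good and $N\subsetneq M$, then
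$t(N)>t(M)$, so $P_t$ even $0$-represents $M$. A set $X$ that is not good has
$|u(X)|\ge d$. By Chebyshev's inequality, these sets form a fraction at most
$n/d^2\le\eta$ of all subsets of $\sig$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-facts}]
An answer set $M$ of $P\cup D$ is a minimal model of $P\cup D$. So $D\subseteq M$,
the set $M$ is a model of $P$, and no model $N$ of $P$ satisfies
$D\subseteq N\subsetneq M$. The sets being counted thus form a $k$-isolated family.

Conversely, let $\F$ be $k$-isolated, and let $P$ consist of the clauses
\[
 \bigvee_{a\notin X}a\lif\bigwedge_{a\in X}a
 \qquad\text{for }X\subsetneq\sig,\ X\notin\F .
\]
Its models are the members of $\F\cup\set\sig$. Each $M\in\F$ is a minimal model of
$P\cup D(M)$. That program has no negation, so $M$ is one of its answer sets.
\end{proof}

\end{document}
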